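\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Risk-sensitive Dynkin games with two Poisson signals:\\ a short proof by compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Liang and Sun [arXiv:2008.01787] that a penalized backward stochastic differential equation yields the value and a saddle point of a risk-sensitive Dynkin game in which each player can stop only at her own Poisson arrival times. The two penalty terms of the equation are the compensators of two sums over these arrival times. This produces a single martingale, which bounds the transformed payoff pathwise from above when the minimizer uses her candidate rule, and from below when the maximizer uses hers. Taking expectations proves the theorem under its original assumptions, without dynamic programming or auxiliary games.\\

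\noindent\textit{Keywords}: Dynkin games, Poisson signal times, risk-sensitive criteria, backward stochastic differential equations, compensation formula\\

\noindent\textit{Mathematics Subject Classification (2020)}: 91A15, 91A55, 60G40, 60H30.
\end{abstract}

\section{Introduction}

A risk-sensitive criterion ranks a random payoff $R$ by its certainty equivalent $g^{-1}(\E[g(R)])$, where the strictly increasing function $g$ describes an attitude to risk. In a Dynkin game, $R=R(\sigma,\tau)$ depends on two stopping times, one chosen by a minimizer and the other by a maximizer. We consider the game in which each player may stop only when her own Poisson signal arrives. Liang and Sun \cite[Theorem 2.3]{LS20} showed that its value and a saddle point can be read off a backward stochastic differential equation (BSDE). Their theorem allows a random horizon, and payoff processes which are non-Markovian, unordered and only progressively measurable.

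The proof in \cite{LS20} passes to discrete time. It merges the two signal sequences and derives a one-step recursion from the conditional joint density of the next arrivals. It then solves a family of auxiliary games by means of three martingale properties under the nonlinear expectation, and transfers the solution to a second family of games, which contains the original one.

We replace these steps by one observation. Write $Y$ for the discounted solution of the BSDE, and $u$ and $\ell$ for the values of $g(R)$ when the minimizer and the maximizer, respectively, end the game. The drift of $Y$ is $\lambda^{(1)}(Y-u)^+-\lambda^{(2)}(\ell-Y)^+$, where $\lambda^{(i)}$ is the rate of the signals $T^{(i)}_n$ of player $i$. Hence, up to the terminal time,
\[
X_t=Y_t-\sum_{0<T^{(1)}_n\le t}(Y-u)^+_{T^{(1)}_n}+\sum_{0<T^{(2)}_n\le t}(\ell-Y)^+_{T^{(2)}_n}
\]
is a martingale. Suppose that the minimizer stops at her first signal with $Y\ge u$. Then the first sum has at most one nonzero term, which turns $Y$ into $u$ when she stops. The second sum is nonnegative, and raises $Y$ to at least $\ell$ if her opponent stops. So $g(R)\le X$ at the end of the game, and $\E[g(R)]\le Y_0$. The maximizer obtains the reverse bound in the same way.

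As for earlier work, stopping games go back to Dynkin \cite{Dynkin}, and Cvitani\'c and Karatzas \cite{CK} linked them to reflected BSDEs. Stopping at Poisson times was introduced by Dupuis and Wang \cite{DW}. Its relation to penalized BSDEs is due to Liang \cite{Liang}, and was extended to games with a common signal in \cite{LS19} and to recursive objectives in \cite{LWWX}. Perpetual games for diffusions with two independent signals have been studied by Lempa and Saarinen \cite{LeSa}, Gapeev \cite{Gapeev}, and Hobson, Liang and Wang \cite{HLW}, whose existence results build on the approach of \cite{LS20}. More recently, Lange and Ralph \cite{LR} treated the one-player problem for Hunt processes through a resolvent fixed point.

The tools used below are classical. Bounding a stopping payoff pathwise by a martingale is the idea of Davis and Karatzas \cite{DK}, Rogers \cite{Rogers}, and Haugh and Kogan \cite{HK}; see \cite{CK,KKS} for games and \cite{DLSV} for randomly arriving stopping opportunities. The compensation formula is a standard device in the control of point processes \cite{Bremaud}. For instance, Cecchin, Fischer and Jin \cite[Section 3]{CFJ} use it in a control problem with Poisson decision times to obtain a one-step representation, which they then iterate. The BSDE, the transformation of the payoffs by $g$ and the stopping rules all come from \cite{LS20}. Our contribution is the verification argument, which compensates both penalties over the whole duration of the game and leaves nothing to iterate.

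Section 2 describes the game and states the theorem, and section 3 proves it. Section 4, which is not used in the proof, checks that the expressions involving $g^{-1}$ are always defined when $g$ is continuous. Section 5 concludes.

\section{Constrained risk-sensitive Dynkin games}

We work in the setting of \cite{LS20}. A complete probability space $(\Omega,\mathcal F,\mathbb P)$ carries a $d$-dimensional Brownian motion $W$ and Poisson processes $N^{(1)},N^{(2)}$ with rates $\lambda^{(1)},\lambda^{(2)}>0$, the three being independent. The arrival times of $N^{(i)}$ are $T^{(i)}_1<T^{(i)}_2<\cdots$. Let $\mathbb F=(\mathcal F_t)$ and $\mathbb H=(\mathcal H_t)$ be the augmented filtrations of $W$ and of $(N^{(1)},N^{(2)})$, and let $\mathbb G=(\mathcal G_t)$ with $\mathcal G_t=\mathcal F_t\vee\mathcal H_t$.

The horizon is a finite $\mathbb F$-stopping time $T$. With $M_i=\min\{n\ge1:T^{(i)}_n>T\}$, the control set of player $i\in\{1,2\}$ is
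\[
\mathcal R^{(i)}=\big\{\mathbb G\text{-stopping times }\sigma:\ \sigma(\omega)\in\{T^{(i)}_n(\omega):1\le n\le M_i(\omega)\}\big\}.
\]
The data are a discount rate $r>0$, real $\mathbb F$-progressively measurable processes $f,L,U$, with $f$ pathwise integrable on $[0,T]$, and a real $\mathcal F_T$-measurable random variable $\xi$. No order between $L$ and $U$ is assumed. The payoff is
\begin{equation}\label{payoff}
R(\sigma,\tau)=\int_0^{\sigma\wedge\tau\wedge T}e^{-rs}f_s\,ds+e^{-rT}\xi\one_{\{\sigma\wedge\tau\ge T\}}
+e^{-r\tau}L_\tau\one_{\{\tau<T,\,\tau\le\sigma\}}+e^{-r\sigma}U_\sigma\one_{\{\sigma<T,\,\sigma<\tau\}}.
\end{equation}
Player 1 chooses $\sigma\in\mathcal R^{(1)}$ to minimize, and player 2 chooses $\tau\in\mathcal R^{(2)}$ to maximize,
\begin{equation}\label{cost}
J(\sigma,\tau)=g^{-1}\big(\E[g(R(\sigma,\tau))]\big).
\end{equation}
The upper and lower values are
\[
\overline v=\inf_{\sigma\in\mathcal R^{(1)}}\sup_{\tau\in\mathcal R^{(2)}}J(\sigma,\tau),\qquad
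\underline v=\sup_{\tau\in\mathcal R^{(2)}}\inf_{\sigma\in\mathcal R^{(1)}}J(\sigma,\tau).
\]
A pair $(\sigma^*,\tau^*)\in\mathcal R^{(1)}\times\mathcal R^{(2)}$ is a saddle point if $J(\sigma^*,\tau)\le J(\sigma^*,\tau^*)\le J(\sigma,\tau^*)$ for all $\sigma\in\mathcal R^{(1)}$ and $\tau\in\mathcal R^{(2)}$.

\subsection{Main result}

Define the auxiliary payoffs
\begin{gather*}
\overline L_t=e^{rt}g\Big(e^{-rt}L_t+\int_0^te^{-rs}f_s\,ds\Big),\qquad
\overline U_t=e^{rt}g\Big(e^{-rt}U_t+\int_0^te^{-rs}f_s\,ds\Big),\\
\overline\xi=e^{rT}g\Big(e^{-rT}\xi+\int_0^Te^{-rs}f_s\,ds\Big),
\end{gather*}
and consider, in the filtration $\mathbb F$, the BSDE
\begin{equation}\label{bsde}
\overline Q_{t\wedge T}=\overline\xi+\int_{t\wedge T}^T\Big[-\lambda^{(1)}(\overline Q_s-\overline U_s)^++\lambda^{(2)}(\overline L_s-\overline Q_s)^+-r\overline Q_s\Big]ds-\int_{t\wedge T}^T\overline Z_s\,dW_s,\quad t\ge0,
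\end{equation}
with $\overline Q_t=\overline\xi$ for $t\ge T$. The hypotheses are those of \cite{LS20}.

\begin{assumption}\label{ass}
The function $g:\mathbb R\to\mathbb R$ is strictly increasing, and one of the following holds:
(i) $T$ is unbounded, and $\overline L$, $\overline U$, $\overline\xi$ are bounded;
(ii) $T$ is bounded, and $\E\big[\sup_{t\le T}|\overline L_t|^2+\sup_{t\le T}|\overline U_t|^2+|\overline\xi|^2\big]<\infty$.
\end{assumption}

The solution to which the theorem refers is supplied by the following general result. Part (i) is due to Briand and Hu \cite[Theorem 3.3]{BH}, and part (ii) to Pardoux and Peng \cite[Theorem 4.1]{PP}.

\begin{proposition}\label{exist}
Let the driver $F(t,y)$ be $\mathbb F$-progressively measurable and uniformly Lipschitz in $y$, and let $\zeta$ be $\mathcal F_T$-measurable. Consider the equation $dy_t=-F(t,y_t)\,dt+z_t\,dW_t$ on $[0,T]$ with $y_T=\zeta$.

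(i) If $\zeta$ and $F(\cdot,0)$ are bounded and $y\mapsto F(t,y)+ry$ is nonincreasing, there is a unique solution with $y$ continuous and bounded and $\E\int_0^Te^{-2rs}|z_s|^2ds<\infty$.

(ii) If $T$ is bounded and $\E[|\zeta|^2+\int_0^T|F(s,0)|^2ds]<\infty$, there is a unique solution with $y$ continuous and $\E[\sup_{t\le T}|y_t|^2+\int_0^T|z_s|^2ds]<\infty$.
\end{proposition}

This applies to (\ref{bsde}), because both penalty terms are Lipschitz and nonincreasing in $\overline Q_s$, and $|F(t,0)|\le\lambda^{(1)}|\overline U_t|+\lambda^{(2)}|\overline L_t|$. The theorem of Liang and Sun reads as follows.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, let $(\overline Q,\overline Z)$ be the solution of (\ref{bsde}), and put
\begin{equation}\label{value}
Q_t=e^{r(t\wedge T)}g^{-1}\big(e^{-r(t\wedge T)}\overline Q_t\big)-\int_0^{t\wedge T}e^{-r(s-t\wedge T)}f_s\,ds,\qquad t\ge0.
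\end{equation}
Then $\overline v=\underline v=Q_0$, and a saddle point is
\[
\sigma^*=\inf\big\{T^{(1)}_n:n\ge1,\ Q_{T^{(1)}_n}\ge U_{T^{(1)}_n}\big\}\wedge T^{(1)}_{M_1},\qquad
\tau^*=\inf\big\{T^{(2)}_n:n\ge1,\ Q_{T^{(2)}_n}\le L_{T^{(2)}_n}\big\}\wedge T^{(2)}_{M_2}.
\]
\end{theorem}

\begin{remark}
As in \cite{LS20}, formulas (\ref{cost}) and (\ref{value}) presuppose that the arguments of $g^{-1}$ lie in $g(\mathbb R)$. Section \ref{sec:range} shows that this is automatic for continuous $g$. The proof of the theorem does not use continuity of $g$.
\end{remark}

\section{Proof of Theorem \ref{main}}

We first remove the discounting. Set $Y_t=e^{-r(t\wedge T)}\overline Q_t$, $u_t=e^{-rt}\overline U_t$, $\ell_t=e^{-rt}\overline L_t$, and
\[
a_t=(Y_t-u_t)^+\one_{\{t<T\}},\qquad b_t=(\ell_t-Y_t)^+\one_{\{t<T\}}.
\]
The product rule turns (\ref{bsde}) into
\begin{equation}\label{dyn}
Y_t=Y_0+\int_0^t\big(\lambda^{(1)}a_s-\lambda^{(2)}b_s\big)\,ds+m_t,\qquad m_t=\int_0^{t\wedge T}e^{-rs}\overline Z_s\,dW_s,
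\end{equation}
where $Y_0$ is a constant. The three events in (\ref{payoff}) partition $\Omega$, so
\begin{equation}\label{gR}
g(R(\sigma,\tau))=Y_T\one_{\{\sigma\wedge\tau\ge T\}}+\ell_\tau\one_{\{\tau<T,\,\tau\le\sigma\}}+u_\sigma\one_{\{\sigma<T,\,\sigma<\tau\}}.
\end{equation}
In both cases of Assumption \ref{ass}, $K=\sup_{t\le T}(|\overline Q_t|+|\overline L_t|+|\overline U_t|)$ is integrable, and
\begin{equation}\label{bounds}
|Y_t|\le K,\qquad |g(R(\sigma,\tau))|\le K,\qquad 0\le a_t,\,b_t\le Ke^{-rt}.
\end{equation}

For $t\le T$, (\ref{value}) says that $Y_t=g(e^{-rt}Q_t+\int_0^te^{-rs}f_s\,ds)$. Since $g$ is strictly increasing, $Q_t\ge U_t$ is equivalent to $Y_t\ge u_t$, and $Q_t\le L_t$ to $Y_t\le\ell_t$. Hence
\begin{equation}\label{rules}
\begin{aligned}
&\sigma^*\text{ is the first arrival time $t$ of $N^{(1)}$ with $t>T$ or $Y_t\ge u_t$},\\
&\tau^*\text{ is the first arrival time $t$ of $N^{(2)}$ with $t>T$ or $Y_t\le\ell_t$}.
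\end{aligned}
\end{equation}
By progressive measurability, the event $C_n$ that $T^{(1)}_n$ meets the condition in the first line belongs to $\mathcal G_{T^{(1)}_n}$. Thus $\{\sigma^*\le t\}=\bigcup_n\big(C_n\cap\{T^{(1)}_n\le t\}\big)\in\mathcal G_t$, and $\sigma^*\in\mathcal R^{(1)}$. Likewise $\tau^*\in\mathcal R^{(2)}$.

Now define
\[
A_t=\sum_{n\ge1}a_{T^{(1)}_n}\one_{\{T^{(1)}_n\le t\}},\qquad
B_t=\sum_{n\ge1}b_{T^{(2)}_n}\one_{\{T^{(2)}_n\le t\}},\qquad
X_t=Y_t-A_t+B_t.
\]
The first lemma gives the mean of $X$, and the second compares $X$ with the payoff.

\begin{lemma}\label{mean}
For every finite $\mathbb G$-stopping time $\rho$, the variable $X_\rho$ is integrable and $\E[X_\rho]=Y_0$.
\end{lemma}

\begin{proof}
By independence, $W$ is a $\mathbb G$-Brownian motion, so $m$ is a continuous $\mathbb G$-local martingale. By (\ref{dyn}) and (\ref{bounds}), $\sup_t|m_t|$ is at most a constant multiple of $K$. Hence $\E[m_\rho]=0$.

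Next, let $\mathcal K_t=\mathcal F_\infty\vee\mathcal H_t$. For every nonnegative $(\mathcal K_t)$-predictable process $H$ we have the compensation formula \cite[Chapter II]{Bremaud}
\begin{equation}\label{comp}
\E\sum_{n\ge1}H_{T^{(i)}_n}=\lambda^{(i)}\,\E\int_0^\infty H_s\,ds.
\end{equation}
Indeed, $N^{(i)}_t-N^{(i)}_s$ is independent of $\mathcal K_s$. So for $H=\one_C\one_{(s,t]}$ with $C\in\mathcal K_s$ both sides equal $\lambda^{(i)}(t-s)\mathbb P(C)$, and the monotone class theorem gives the general case.

The processes $a$ and $b$ are $\mathcal B(\mathbb R_+)\otimes\mathcal K_0$-measurable, hence $(\mathcal K_t)$-predictable. So is $\one_{(0,\rho]}$, which is adapted and left-continuous. Therefore (\ref{comp}) gives
\[
\E[A_\rho]=\E\int_0^\rho\lambda^{(1)}a_s\,ds,\qquad \E[B_\rho]=\E\int_0^\rho\lambda^{(2)}b_s\,ds,
\]
and both are finite by (\ref{bounds}). Taking expectations in (\ref{dyn}) at time $\rho$ yields $\E[Y_\rho]=Y_0+\E[A_\rho]-\E[B_\rho]$, as required.
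\end{proof}

\begin{lemma}\label{path}
For all $\sigma\in\mathcal R^{(1)}$ and $\tau\in\mathcal R^{(2)}$, almost surely,
\[
g(R(\sigma^*,\tau))\le X_{\sigma^*\wedge\tau}\qquad\text{and}\qquad g(R(\sigma,\tau^*))\ge X_{\sigma\wedge\tau^*}.
\]
\end{lemma}

\begin{proof}
Independent Poisson processes have almost surely no common arrival time, so we may exclude ties between the players.

Let $\rho=\sigma^*\wedge\tau$. By (\ref{rules}), $a$ vanishes at all arrivals of $N^{(1)}$ before $\sigma^*$. Hence $A_\rho=Y_\rho-u_\rho$ if $\rho=\sigma^*<T$, and $A_\rho=0$ otherwise. Moreover $B_\rho\ge0$, and $B_\rho\ge b_\rho$ if $\rho=\tau$, because $\tau$ is an arrival time of $N^{(2)}$. Thus
\[
X_\rho=\begin{cases}
Y_T+B_\rho\ \ge\ Y_T&\text{if }\rho\ge T,\\
u_\rho+B_\rho\ \ge\ u_\rho&\text{if }\rho=\sigma^*<T,\\
Y_\rho+B_\rho\ \ge\ Y_\rho+b_\rho\ \ge\ \ell_\rho&\text{if }\rho=\tau<T.
\end{cases}
\]
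Now let $\rho=\sigma\wedge\tau^*$. In the same way, $B_\rho=\ell_\rho-Y_\rho$ if $\rho=\tau^*<T$, and $B_\rho=0$ otherwise. Thus
\[
X_\rho=\begin{cases}
Y_T-A_\rho\ \le\ Y_T&\text{if }\rho\ge T,\\
\ell_\rho-A_\rho\ \le\ \ell_\rho&\text{if }\rho=\tau^*<T,\\
Y_\rho-A_\rho\ \le\ Y_\rho-a_\rho\ \le\ u_\rho&\text{if }\rho=\sigma<T.
\end{cases}
\]
In every line, the last quantity is the payoff (\ref{gR}).
\end{proof}

To finish the proof of Theorem \ref{main}, take expectations in Lemma \ref{path} and apply Lemma \ref{mean}. For all $\sigma\in\mathcal R^{(1)}$ and $\tau\in\mathcal R^{(2)}$,
\begin{equation}\label{saddle}
\E[g(R(\sigma^*,\tau))]\le Y_0\le\E[g(R(\sigma,\tau^*))].
\end{equation}
Since $g^{-1}$ is increasing and $g^{-1}(Y_0)=Q_0$, this means $J(\sigma^*,\tau)\le Q_0\le J(\sigma,\tau^*)$. Choosing $(\sigma,\tau)=(\sigma^*,\tau^*)$ gives $J(\sigma^*,\tau^*)=Q_0$, so this pair is a saddle point. The same inequalities give $\overline v\le Q_0\le\underline v$, while $\underline v\le\overline v$ always holds. \qed

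\begin{remark}
The exclusion of ties is what makes the condition $L\le U$ unnecessary. At a tie before $T$ the payoff is $\ell_\rho$, and the middle lines of the two case distinctions still hold. Both lemmas, and hence the theorem, therefore remain true for a common signal $N^{(1)}=N^{(2)}$, as in \cite{LS19}, provided that $L\le U$.
\end{remark}

\section{Well-definedness of the value process}\label{sec:range}

The stopping rules (\ref{rules}) and the inequalities (\ref{saddle}) make no reference to $g^{-1}$. If $g$ has jumps and $g^{-1}$ is read as any nondecreasing extension of the inverse, they still show that the value is $g^{-1}(\overline Q_0)$ and that the rules (\ref{rules}) form a saddle point. For continuous $g$ no extension is needed.

\begin{proposition}
Under Assumption \ref{ass}, let $g$ be continuous. Then $\E[g(R(\sigma,\tau))]\in g(\mathbb R)$ for all admissible $\sigma,\tau$, and almost surely $Y_t\in g(\mathbb R)$ for all $t\ge0$.
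\end{proposition}

\begin{proof}
The set $g(\mathbb R)$ is an open interval $(\alpha,\beta)$, so it contains the mean of any integrable random variable with values in it. This proves the first claim.

Suppose that $\beta<\infty$, and put $V=\beta-Y$ and $D_t=\exp\big(-\lambda^{(2)}\int_0^{t\wedge T}\one_{\{V_s>0\}}ds\big)$. Since $\ell<\beta$, we have $b\le V^+$. By (\ref{dyn}), on $[0,T]$,
\[
d(D_tV_t)=-D_t\big[\lambda^{(1)}a_t+\lambda^{(2)}(V_t^+-b_t)\big]dt-D_t\,dm_t.
\]
The drift is nonpositive and $|DV|\le|\beta|+K$, so $DV$ is a continuous, uniformly integrable supermartingale. Its terminal value $D_TV_T$ is strictly positive, because $T<\infty$ and $Y_T\in g(\mathbb R)$. Hence $DV\ge0$. A nonnegative continuous supermartingale stays at zero once it gets there, so $DV$ never vanishes, that is, $Y<\beta$ at all times. If $\alpha>-\infty$, the same argument with $V=Y-\alpha$, and with $(\lambda^{(1)},a)$ and $(\lambda^{(2)},b)$ exchanged, gives $Y>\alpha$.
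\end{proof}

\section{Conclusions}

We have derived the theorem of Liang and Sun from one identity in expectation and two pathwise inequalities. The argument uses only the equation (\ref{bsde}) and the integrability of $K$, so bounded and unbounded horizons are treated together. The law of the signals enters through the compensation formula and the absence of simultaneous arrivals. This suggests trying the same approach on the model with interacting intensities proposed in \cite[Section 6]{LS20}, where the value process would also have jumps. We have not carried this out.

\end{document}
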